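# DOUBLY EXPONENTIALLY SMALL SPECTRAL GAPS FOR ALIGNMENT IN MANIFOLD LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local methods for manifold learning read the global coordinates off the null space of an alignment matrix, so their reliability depends on the spectral gap above that null space. For two sections (local patches), the gap behaves like the square of the strength of their overlap. This strength equals the distance $\delta$ from the sample to the nearest one for which recovery fails. We determine how far this law extends to $s$ sections. In each fixed dimension $d$, consider bounds "gap $\ge\kappa\delta^\alpha$" for samples in the unit ball, with $\kappa$ depending on the overlap pattern. The best worst-case exponent $\alpha$ is exactly $2(s-1)$ when each point lies in at most two sections, and it is $2^{\Theta(s)}$ as soon as three are allowed. We also construct $N$-point samples with small, well-conditioned sections and $\delta$ bounded below by a constant whose gap is $2^{-2^{\Theta(N)}}$. This order is the worst possible for $O(N)$ sections and diameter polynomial in $N$. For $d\ge3$ and fixed $k\ge4d+6$, it occurs even when the sections are the $k$-nearest-neighbor sets.

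## 1. INTRODUCTION

Let $T=[\tau_1,\ldots,\tau_N]\in\mathbb R^{d\times N}$ hold the parameter vectors of $N\ge d+2$ points on a $d$-dimensional manifold. Methods such as LTSA (Local Tangent Space Alignment) [15] cover the sample by index sets $I_1,\ldots,I_s$, $s\ge2$, and estimate each *section* $T_i=T(:,I_i)$ up to an affine map. When these estimates are exact, the *alignment matrix* $\Phi$ is the symmetric matrix given by

$$y^T\Phi y=\sum_{i=1}^s\ \min_{f_i\text{ affine}}\ \sum_{j\in I_i}\big(y_j-f_i(\tau_j)\big)^2. \tag{1.1}$$

We call $(I_1,\ldots,I_s)$ the *pattern*. Its *multiplicity* is the largest number of sections containing one point. We call $T$ *exact* if every $[e,T_i^T]$ has full column rank and $\mathcal N(\Phi)=\mathcal R([e,T^T])$. The *gap* $\lambda(T)$ is the $(d+2)$-nd smallest eigenvalue of $\Phi$. For exact $T$ it is the smallest nonzero one.

Zha and Zhang [13] gave overlap conditions for exactness. For two sections sharing the points $V$, they measured the strength of the overlap by $\sigma(V)=\sigma_d(V-\bar ve^T)$ and related the gap to $\sigma(V)^2$, stating a theorem for $d=1$. They asked what the strength should mean for $s>2$, and how far the quantitative results can be generalized. The analysis was continued in [7, 11, 12, 14]. In particular, Li, Li and Ye [7] bound the gap from below for collections assembled recursively through full overlaps. Exactness is the same as affine rigidity [5], which for generic samples is characterized by a theorem of Whiteley [10]. It is much more general than recursive full overlap.

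For $s=2$, the sample is exact precisely when $V$ lies in no hyperplane. Hence $\sigma(V)$ coincides with

$$\delta(T)=\inf\{\|T'-T\|_F:\ T'\text{ is not exact for the same pattern}\}. \tag{1.2}$$

This definition makes sense for every $s$, and it is the one suggested by the usual link between conditioning and distance to ill-posedness [2]. A more literal measure is

$$\omega(T)=\min\{\sigma(V):\ V\text{ consists of } d+1\text{ points of one section}\}.$$

Adding points cannot decrease $\sigma$. So $\omega$ bounds from below the strength of every overlap of at least $d+1$ points between a section and any union of others.

Our main result, Theorem 4.1, gives patterns of multiplicity three that are exact for every sample in general position. They have samples with $\delta\ge\omega\ge\text{const}$ and a doubly exponentially small gap. Thus neither measure yields even a singly exponential bound on the gap. Theorems 4.2 and 4.3 give lower bounds in terms of $\delta$, which show that the doubly exponential order and the multiplicity three are both optimal. Section 5 transfers the example to nearest-neighbor sections.

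Several ideas are borrowed. The passage between null vectors and parallel redrawings comes from scene analysis [10]. Encoding arithmetic by incidences is von Staudt's method and underlies Mnëv's universality theorem [8]. See [6] for the use of generic auxiliary points and [16] for reductions to sparse systems of three-point lines. Repeated squaring was used by Goodman, Pollack and Sturmfels [3] to force doubly exponential spread in point sets. It has an analogue in bar frameworks of high-order flexibility [9]; see also [4]. The new task here is to keep all visible geometry uniformly nondegenerate, so that the small quantity appears only in the spectrum.

NOTATION. The all-ones vector is $e$, the coordinate vectors of $\mathbb R^d$ are $e_1,\ldots,e_d$, and $\tau(1)$ is the first coordinate of $\tau$. We write $\mathcal N$, $\mathcal R$, $\sigma_d$ and $\bar v$ for null space, range, $d$-th singular value and column mean. The positive constants $c,C$ may change between occurrences and depend only on $d$ unless stated otherwise.

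A family of affine functions $(f_1,\ldots,f_s)$ is *compatible* with $T$ if $f_i(\tau_j)=f_{i'}(\tau_j)$ whenever $j\in I_i\cap I_{i'}$. It is *constant* if $f_1=\cdots=f_s$. By (1.1), $T$ is exact if and only if all sections have full rank and every compatible family is constant. For exact $T$ and $y\notin\mathcal R([e,T^T])$,

$$\lambda(T)\le y^T\Phi y\,/\operatorname{dist}\big(y,\mathcal R([e,T^T])\big)^2. \tag{1.3}$$

## 2. AN ILLUSTRATIVE EXAMPLE

We first show how weak overlaps compound in the simplest case. Let $0<\varepsilon<1/2$. For $i=2,\ldots,s$, put the $d$ points $ie_1,\ ie_1+e_2,\ldots,ie_1+e_d$ in sections $1$ and $i$, and put $(i+\varepsilon)e_1$ in sections $i-1$ and $i$. Also put $e_1$ in section $1$ and $(s+1)e_1$ in section $s$. The multiplicity is two.

Section $i$ shares with the earlier sections a set $V_i$ of $d+1$ points with $\sigma(V_i)\ge c\varepsilon$. As long as every $V_i$ is affinely independent, a compatible family satisfies $f_2=f_1$, then $f_3=f_1$, and so on. Since $\sigma$ is 1-Lipschitz in the Frobenius norm, $\delta(T)\ge c\varepsilon$.

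Now take $\theta=\varepsilon/(1+\varepsilon)$, $f_1=0$, and $f_i(\tau)=\theta^{s-i}(\tau(1)-i)$ for $i\ge2$. This family satisfies every compatibility equation except the one at $(2+\varepsilon)e_1$, where the error is $\theta^{s-2}\varepsilon$. Let $y$ list its values, using $f_1$ at that point. Then $y$ equals $0,0,1$ at $e_1,2e_1,(s+1)e_1$, so its distance from the affine vectors is bounded below in terms of $s$. By (1.3),

$$\lambda(T)\le C_s\,\varepsilon^{2(s-1)}. \tag{2.1}$$

Each section here *multiplies* the error by about $\varepsilon$. In the next two sections, a bounded group of sections will *square* it.

## 3. A PATTERN AND ITS NULL SPACE

**Definition 3.1.** *A* network *consists of finitely many* nodes *and* links. *A link is a set of two or three nodes, and every node lies on at least two links. The pattern of the network has one section for each node and $d$ sample points for each link. These points belong to the sections of the nodes of that link, and to no others.*

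**Definition 3.2.** *A* representation *of a network maps the nodes into a real affine space and assigns a direction to each link, so that*

*1) the nodes of a link are mapped into a line having its direction, and*

*2) links with a common node have different directions.*

**Lemma 3.1.** *If $\omega(T)>0$ for the pattern of a network, then every compatible family is a representation in the space of affine functions.*

*Proof.* Any $d+1$ points of a section are affinely independent. Hence the $d$ points of a link $L$ span a hyperplane $\{h_L=0\}$, and links with a common node span different hyperplanes. Compatibility says that $f_v-f_{v'}\in\mathbb Rh_L$ for $v,v'\in L$. Take $h_L$ as the direction of $L$. ∎

For a tuple $A=(a_1,\ldots,a_m)$ we write, for example, $A_{1245}=(a_1,a_2,a_4,a_5)$. The cross-ratio $[A]$ of four distinct collinear points is the projective coordinate of the fourth point when the first three have coordinates $\infty,0,1$. Thus

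$$[A_{1324}]=1-[A_{1234}],\qquad [A_{1234}]\,[A_{1245}]=[A_{1235}]. \tag{3.1}$$

Our networks are built with three operations. Each use of an operation introduces its own new nodes.

*Straightening* a triple $(a_1,a_2,a_3)$ adds nodes $p_1,p_2,p_3,q_1,q_2,q_3$ and eight links. These are $\{p_1,p_2,p_3\}$, $\{q_1,q_2,q_3\}$, and $\{a_i,p_j,q_l\}$ for the six permutations $(i,j,l)$ of $(1,2,3)$. A longer tuple is straightened by straightening $(a_1,a_2,a_j)$ for each $j\ge3$.

*Equating* two quadruples $A$ and $B$, written $A\sim B$, adds nodes $o,o',w_1,\ldots,w_4$ and the eight links $\{o,a_i,w_i\}$, $\{o',b_i,w_i\}$. It then straightens $(w_1,\ldots,w_4)$.

*Bracing* a set of nodes adds two *hubs* $u,u'$, the link $\{u,u'\}$, and the links $\{u,v\}$, $\{u',v\}$ for every $v$ in the set.

**Lemma 3.2.** *Let $f$ be a representation.*

*1) On a braced set together with its hubs, $f$ is constant or injective.*

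*2) If $f$ is injective on the nodes involved, a straightened tuple is mapped to collinear points.*

*3) If $f$ is injective on the nodes involved, equated quadruples with collinear images have equal cross-ratios.*

*Proof.* We identify nodes with their images.

1) If $u=u'$, then $v-u$ is parallel to the directions of both $\{u,v\}$ and $\{u',v\}$, so it vanishes. Suppose $u\ne u'$. Then $v=u$ would give $\{u,u'\}$ and $\{v,u'\}$ the same direction. So $v\ne u$, and likewise $v\ne u'$. If two other nodes $v,v'$ coincided, then $\{u,v\}$ and $\{u,v'\}$ would have the same direction.

2) It suffices to treat a triple. By condition 2) of Definition 3.2, no $q_l$ lies on the line of the $p$'s and no $p_j$ lies on the line of the $q$'s. These two lines are coplanar, because $p_1q_2$ and $p_2q_1$ meet at $a_3$. Each $a_i$ is the intersection of the distinct lines $p_jq_l$ and $p_lq_j$. Pappus's theorem gives the claim.

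3) The four lines $oa_i$ are distinct, so $o$ lies neither on the line of $A$ nor on that of the $w_i$. Projection from $o$ sends $a_i$ to $w_i$, and projection from $o'$ similarly sends $w_i$ to $b_i$. Both preserve cross-ratios. ∎

For $n\ge1$, the network $\mathcal G_n$ consists of $n+2$ *blocks*, joined along disjoint quadruples of nodes $Z^0,\ldots,Z^n$. The tuples $A$ and $B$ below are new in each block.

- The *first block* contains $Z^0$ and a quintuple $A$, with
$$A_{1234}\sim Z^0,\qquad A_{1235}\sim Z^0_{1324}.$$
- The *middle block* $r$, for $0\le r<n$, contains $Z^r$, $Z^{r+1}$ and quintuples $A,B$, with
$$A_{1234}\sim Z^r,\quad A_{1245}\sim Z^r_{1324},\quad B_{1234}\sim Z^{r+1},\quad B_{1245}\sim Z^{r+1},\quad A_{1235}\sim B_{1235}.$$
- The *last block* contains $Z^n$ and a quadruple $A$, with
$$A\sim Z^n,\qquad A\sim Z^n_{1324}.$$

Each block also straightens all its named tuples ($Z$, $A$, $B$), and finally braces the set of all its nodes. No link contains more than one node of the named tuples.

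The resulting pattern has multiplicity three, sections of bounded size, and $n\le s,N\le Cn$. No two sections share more than $d$ points, so no two are fully overlapped in the sense of [13].

**Theorem 3.1.** *For the pattern of $\mathcal G_n$, every $T$ with $\omega(T)>0$ is exact. Consequently $\delta(T)\ge\omega(T)$.*

*Proof.* All sections have full rank, so by Lemma 3.1 it suffices to show that every representation is constant. Consecutive blocks share four nodes. By Lemma 3.2, a nonconstant representation is therefore injective on every block, and the cross-ratios $\xi_r=[Z^r]$ are defined. By (3.1), the three kinds of blocks give

$$\xi_0\ne1-\xi_0,\qquad \xi_r(1-\xi_r)=\xi_{r+1}^2,\qquad \xi_n=1-\xi_n. \tag{3.2}$$

The first relation holds because $a_4\ne a_5$ in the first block. The last gives $\xi_n=1/2$. If $\xi_{r+1}=1/2$, then $(\xi_r-1/2)^2=0$. Hence $\xi_0=1/2$, a contradiction. The bound on $\delta$ follows because $\omega$ is 1-Lipschitz. ∎

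## 4. THE SMALLEST NONZERO EIGENVALUE

The system (3.2) has no solution, but it has extremely accurate approximate solutions with $\xi_0$ at a fixed distance from $1/2$. We turn these into samples.

**Theorem 4.1.** *For every $d\ge1$ there is $\varepsilon_0\in(0,1/4]$ with the following property. For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$, the pattern of $\mathcal G_n$ has a sample $T$ of diameter at most $Cn$ such that*

*1) each section has diameter at most $C$ and $\sigma(T_i)\ge c$, and any two sample points are at least $c\varepsilon$ apart;*

*2) $\delta(T)\ge\omega(T)\ge c\varepsilon$;*

*3) $0<\lambda(T)\le C(2\varepsilon)^{2^{n+1}}$.*

*In particular, $\varepsilon=\varepsilon_0$ gives $\lambda(T)\le2^{-2^{cN}}$ for large $n$, while the bounds in 1) and 2) are constants.*

A *drawing* of a block places its nodes in the plane so that each link lies on a nonvertical line. The slope of this line is the *slope* of the link. Put

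$$z(t)=\Big(\frac{t+2}{t+1},\,0\Big),\qquad Z(t)=\big(z(\infty),z(0),z(1),z(t)\big),\qquad g(x_1,x_2)=(x_1,\,x_2+x_1).$$

Then $[Z(t)]=t$, and the shear $g$ increases all slopes by one.

**Lemma 4.1.** *There are drawings of the first and middle blocks that depend smoothly on $\xi$ near $1/2$, and a fixed drawing of the last block, with these properties.*

*1) The first block has $Z^0$ at $Z(\xi)$. The middle block has $Z^r$ at $Z(\xi)$ and $Z^{r+1}$ at $gZ(\eta)$, where $\eta=\sqrt{\xi(1-\xi)}$. The last block has $Z^n$ at $Z(1/2)$ and has distinct hubs.*

*2) At $\xi=1/2$, the slopes of all links of the three drawings are distinct modulo 1, apart from two exceptional pairs in the first block: $\{u,a_4\},\{u,a_5\}$ and $\{u',a_4\},\{u',a_5\}$. In each exceptional pair, the difference of the slopes has a simple zero at $\xi=1/2$.*

*Proof.* Place the $Z$'s as prescribed. Place the nodes of $A$ at $z(t)-(0,1)$ and those of $B$ at $z(t)-(0,2)$, using these values of $t$:

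| Block | $A$ | $B$ |
|---|---|---|
| first | $\infty,\,0,\,1,\,\xi,\,1-\xi$ | none |
| middle | $\infty,\,0,\,1,\,\xi,\,\eta^2$ | $\infty,\,0,\,1,\,\eta,\,\eta^2$ |
| last | $\infty,\,0,\,1,\,1/2$ | none |

Equated quadruples then have equal cross-ratios and lie on different nonvertical lines. At $\xi=1/2$ the named nodes of each block are distinct, except for $a_4,a_5$ in the first block.

We draw the operations one at a time at $\xi=1/2$. A choice is *admissible* if the new nodes are finite, distinct, and different from the earlier ones, and the new slopes are finite and distinct modulo 1 from each other and from all earlier slopes. In each case we also say how the choice is continued to nearby $\xi$.

*Equating.* Let the two quadruples be $(a_i)$ on $\ell$ and $(b_i)$ on $\ell'$, and let $\pi:\ell\to\ell'$ be the projectivity with $\pi(a_i)=b_i$. Choose $E\in\ell$, different from the $a_i$, so that $E$ and $\pi(E)$ are finite and neither lies in $\ell\cap\ell'$. The line $K$ through $E$ and $\pi(E)$ contains no $a_i$ or $b_i$.

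Take distinct $o,o'\in K\setminus\{E,\pi(E)\}$ and set $w_i=oa_i\cap o'b_i$. The map $\pi$ induces a projectivity between the pencils of lines at $o$ and $o'$. This projectivity fixes their common line $K$, so it is a perspectivity, and the $w_i$ are collinear.

As $o$ moves on $K$, the slope of $oa_i$ is a nonconstant rational function of $o$. So is the difference of the slopes of $oa_i$ and $oa_j$, since it vanishes at $E$ but not identically. Thus all but countably many $o$ are admissible and satisfy $b_i\notin oa_i$ for each $i$. Fix such an $o$. The same argument applies to the slopes at $o'$, and $w_i$ moves injectively along $oa_i$ as $o'$ varies. Hence all but countably many $o'$ are admissible.

For nearby $\xi$, keep $E$ fixed, together with the affine coordinates of $o,o'$ relative to $E,\pi(E)$.

*Straightening.* Let $a_1,a_2,a_3$ be distinct points of a line $\ell$. Start with the model

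$$p_j=(t_j,1),\qquad q_l=(t_l,-1),\qquad \hat a_i=\big((t_j+t_l)/2,\,0\big).$$

Choose distinct $t_j$ so that $(\hat a_i)$ is not affinely equivalent to $(a_i)$. The projectivity from the horizontal axis to $\ell$ that matches the triples then sends some finite point $E$ to infinity, and $E$ lies on none of the eight links. Choose a line through $E$ that misses all pairwise intersections of the eight links and the axis. Send this line to infinity, and then match the triples by an affine map. We obtain a configuration on $(a_i)$ whose eight links and $\ell$ are pairwise nonparallel, and whose six new nodes are distinct and off $\ell$.

Let $\varphi$ be a nonzero affine function vanishing on $\ell$. Apply the map $x\mapsto x+\varphi(x)\zeta$, with $\zeta\in\mathbb R^2$. It fixes $\ell$ pointwise. Normalize the direction vectors $\rho_1,\ldots,\rho_8$ of the links so that the linear part of $\varphi$ equals 1 on them. They are distinct, and the map sends them to $\rho_i+\zeta$.

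Each slope is a nonconstant rational function of $\zeta$. The difference of two slopes is not identically zero and tends to zero along nonvertical rays, so it too is nonconstant. Each new node moves injectively with $\zeta$. Therefore almost every $\zeta$ is admissible.

For nearby $\xi$, keep the $p_j$ fixed and set $q_l=a_ip_j\cap a_jp_i$. These points are collinear by Pappus's theorem.

*Bracing.* For distinct points $v,v'$, the slopes of $uv$ and $uv'$ and their difference are nonconstant rational functions of $u$. So generic fixed hubs are admissible, apart from the two exceptional pairs. In the first block, $a_4$ and $a_5$ pass through each other with opposite nonzero velocities, along a line containing neither hub. This gives the simple zeros. ∎

*Proof of Theorem 4.1.* Let $\xi_0=1/2+\varepsilon$ and $\xi_{r+1}=\sqrt{\xi_r(1-\xi_r)}$, and put $\varepsilon_r=|\xi_r-1/2|$. (In this proof we write $\varepsilon_r$ only for $r\ge1$.) Since $|\xi_{r+1}-1/2|=(\xi_r-1/2)^2/(1/2+\xi_{r+1})$, we have

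$$\varepsilon_r\le\varepsilon,\qquad 2\varepsilon_n\le(2\varepsilon)^{2^n}. \tag{4.1}$$

Draw the first block with parameter $\xi_0$. Draw middle block $r$ with parameter $\xi_r$ and apply $g^r$ to it. Apply $g^n$ to the drawing of the last block. These drawings agree on all shared nodes except the fourth node $v^*$ of $Z^n$, which is drawn at both $g^nz(\xi_n)$ and $g^nz(1/2)$.

For a link of slope $m$, put its $d$ sample points on the hyperplane $\tau(1)=m$. Choose their other coordinates generically in $[0,1]^{d-1}$, once for each link of the three drawings in Lemma 4.1. Use the same choice for all copies of that link and for all $\varepsilon$.

*Geometry.* The slopes in middle block $r$ are $r+O(1)$, which gives the bounds on diameters. At $\varepsilon=0$, the sections fall into finitely many types up to translation, independently of $n$. Passing to $\varepsilon>0$ moves each point by $O(\varepsilon)$. Part 2) of Lemma 4.1 now gives the separation of the points, if $\varepsilon_0$ is small.

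Consider $d+1$ points $V$ of one section. They come from at least two links. No two links through a node are copies of each other, because a link contains at most one named node. Thus the last $d-1$ coordinates of these points were chosen independently. As a polynomial in those coordinates, $\det[e,V^T]$ is nonzero whenever the first coordinates are not all equal. Hence $|\det[e,V^T]|\ge c$ for small $\varepsilon$, unless $V$ comes entirely from one exceptional pair. In that case the determinant is a nonzero constant times the difference of the two slopes, so it is at least $c\varepsilon$ in absolute value.

Since $V$ has bounded diameter, $\sigma(V)\ge c|\det[e,V^T]|$. Every section contains a nonexceptional $V$. This proves 1) and, with Theorem 3.1, also 2) and exactness.

*The gap.* To a node drawn at $(x_1,x_2)$ attach the affine function $\tau\mapsto x_2-x_1\tau(1)$. The functions of the nodes of a link of slope $m$ agree on the hyperplane $\tau(1)=m$. Let $y_j$ be their common value at $\tau_j$, using the drawing of the block that contains the link of $\tau_j$.

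Then $y$ is affine on every section except that of $v^*$. The two functions attached to $v^*$ differ by $O(\varepsilon_n)\,(\tau(1)-n)$, which is $O(\varepsilon_n)$ on that section. Therefore $y^T\Phi y\le C\varepsilon_n^2$.

On the sections of the two hubs of the last block, $y$ is given by two functions whose difference is a fixed nonzero affine function of $\tau-ne_1$. Both sections lie within distance $C$ of $ne_1$ and have $\sigma\ge c$. So no single affine function fits $y$ on both with error less than $c$. Now (1.3) and (4.1) give 3). ∎

We next show that nothing substantially worse can happen. Rescaling $T$ leaves $\lambda$ unchanged and rescales $\delta$, so we normalize $\|\tau_j\|_2\le1$. Then $\delta\le\sqrt N$, because the zero sample is not exact.

In the next two proofs we may assume $\delta>0$. We let $y\perp\mathcal R([e,T^T])$ be a unit eigenvector for $\lambda$, and $f_i$ the minimizers in (1.1).

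**Theorem 4.2.** *For every pattern and every sample in the unit ball,*

$$\lambda(T)\ge\frac1{8N}\Big(\frac{\delta(T)}{2\sqrt N}\Big)^{C^s}.$$

*Proof.* We use the following case of effective quantifier elimination [1, Theorem 14.16]. Suppose a subset of $\mathbb R^{m+1}$ is defined by a Boolean combination of sign conditions on integer polynomials of degree at most $D\ge2$ and coefficient bit size at most $\beta$. Then its projection to the last coordinate is defined by sign conditions on integer polynomials of bit size at most $\beta D^{O(m)}$. This bound does not depend on the number of polynomials.

Let $M=\lfloor\sqrt{dN}/\delta\rfloor+1$. Choose a closed cube $Q_j\ni\tau_j$ of side $1/M$ with vertices in $M^{-1}\mathbb Z^d$. Every sample with $j$-th point in $Q_j$ for all $j$ is at distance less than $\delta$ from $T$, hence exact.

Let $|h|$ denote the Euclidean norm of the coefficients of an affine function $h$. Let $\Sigma$ be the set of $(h_1,\ldots,h_s,t)$ with $h_1=0$ and $\sum|h_i|^2=1$ such that, for each $j$, the system

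$$x\in Q_j,\qquad |h_i(x)-\nu|\le t\quad\text{for all } i \text{ with } j\in I_i \tag{4.2}$$

has a solution $(x,\nu)\in\mathbb R^{d+1}$. By compactness, $t$ attains a minimum $t_*$ on $\Sigma$. It is positive, since $t=0$ would give a nonconstant family compatible with an exact sample.

The system (4.2) is linear in $(x,\nu)$. By Farkas's lemma, it is infeasible exactly when it has an infeasibility certificate supported on a minimal dependent set of rows. By Cramer's rule, this is decided by the signs of the minors of the augmented matrix. After clearing the denominator $M$, these minors are integer polynomials in $(h,t)$ of degree at most $d+2$ and bit size at most $C\log(2M)$.

Apply quantifier elimination with $m=(d+1)(s-1)$. The endpoint $t_*$ of the projection is a root of a nonzero integer polynomial of bit size at most $C^s\log(2M)$. Cauchy's root bound and $2M\le4\sqrt{dN}/\delta$ give

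$$t_*\ge(2M)^{-C^s}\ge\big(\delta/(2\sqrt N)\big)^{C^s},$$

with $C$ enlarged at each step.

We may assume $\lambda\le1/4$. Put $\rho^2=\sum|f_i-f_1|^2$. Comparing $y$ with the values of $f_1$ gives $1\le\sqrt\lambda+\sqrt{2N}\rho$, so $\rho^2\ge1/(8N)$. The functions $h_i=(f_i-f_1)/\rho$ and the number $t=\sqrt\lambda/\rho$ satisfy (4.2), with $x=\tau_j$ and $\nu=(y_j-f_1(\tau_j))/\rho$. Hence $\lambda\ge\rho^2t_*^2\ge t_*^2/(8N)$. ∎

**Theorem 4.3.** *For a pattern of multiplicity at most two and a sample in the unit ball,*

$$\lambda(T)\ge\frac1{2N}\Big(\frac{\delta(T)}{4\sqrt N}\Big)^{2(s-1)}.$$

*Proof.* For $h(\tau)=a+b^T\tau$, put $\|h\|=|a|+\|b\|_2$. This bounds $|h|$ pointwise on the unit ball. Start with each $f_i$ in its own cluster. At step $r=1,\ldots,s-1$, merge two clusters whose closest members are at the smallest distance, and call this distance $\ell_r$. Put $\gamma_r=\sqrt{2\lambda}+\ell_1+\cdots+\ell_r$.

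Just before step $r$, the diameters of the clusters sum to at most $\ell_1+\cdots+\ell_{r-1}$. Choose one member of each cluster, and let $\hat f_i$ be the member chosen in the cluster of $f_i$. If $\tau_j$ lies in sections $i,i'$ from different clusters, then $h=\hat f_i-\hat f_{i'}$ satisfies

$$\|h\|\ge\ell_r,\qquad |h(\tau_j)|\le\gamma_{r-1}.$$

Suppose $\ell_r>\gamma_{r-1}$. Since $|a|\le|h(\tau_j)|+\|b\|_2$, we have $\|b\|_2\ge(\ell_r-\gamma_{r-1})/2$. So $\tau_j$ can be moved onto $\{h=0\}$ by a displacement of at most $2\gamma_{r-1}/(\ell_r-\gamma_{r-1})$. Each point lies in at most two sections, so these moves do not conflict. They make the nonconstant family $(\hat f_i)$ compatible. Hence

$$\delta\le\frac{2\sqrt N\,\gamma_{r-1}}{\ell_r-\gamma_{r-1}}.$$

Whether or not $\ell_r>\gamma_{r-1}$, it follows that

$$\gamma_r\le\big(2+2\sqrt N/\delta\big)\gamma_{r-1}\le\big(4\sqrt N/\delta\big)\gamma_{r-1}.$$

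Finally, $|y_j-f_1(\tau_j)|\le\gamma_{s-1}$ for all $j$. Therefore $1\le\sqrt N\gamma_{s-1}\le\sqrt{2N\lambda}\,(4\sqrt N/\delta)^{s-1}$. ∎

Let $\alpha_d(s,\mu)$ be the infimum of the exponents $\alpha$ with the following property. For every pattern with $s$ sections and multiplicity at most $\mu$, there is $\kappa>0$ such that $\lambda(T)\ge\kappa\,\delta(T)^\alpha$ for all samples in the unit ball.

**Corollary 4.1.** *For every fixed $d\ge1$,*

*1) $\alpha_d(s,2)=2(s-1)$ for all $s\ge2$;*

*2) $2^{cs}\le\alpha_d(s,\mu)\le C^s$ for all $\mu\ge3$ and $s\ge s_0(d)$.*

*Proof.* The upper bounds are Theorems 4.3 and 4.2. For the lower bounds, rescale the samples of Section 2 and Theorem 4.1 into the unit ball, and let $\varepsilon\to0$ with the pattern fixed. This gives the exponents $2(s-1)$ and $2^{n+1}$. To reach every large $s$, add a bounded number of generically drawn extra nodes to the last block before bracing it. The proofs of Theorems 3.1 and 4.1 are unaffected. ∎

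Theorem 4.2 also shows that $\lambda\ge2^{-2^{O(N)}}$ whenever $s=O(N)$ and the ratio of the diameter to $\delta$ is polynomial in $N$. So the order in Theorem 4.1 is optimal.

## 5. THE PRACTICAL CASE

In LTSA the pattern is not chosen freely. There is one section for each point, consisting of its $k$ nearest sample points, itself included. On a flat manifold the local coordinates are exact, and the matrix that LTSA forms is (1.1). The example survives this restriction.

**Theorem 5.1.** *Fix $d\ge3$ and $k\ge4d+6$, and let constants depend on $d$ and $k$. For infinitely many $N$ there is a sample of $N$ points, with its $k$-nearest-neighbor pattern, such that*

*1) the points are at least $1/2$ apart and lie in a box with sides $O(N),O(1),\ldots,O(1)$, every point of which is within $C$ of the sample;*

*2) the sections have diameter at most $2k$, and $\omega(T)\ge c$;*

*3) moving each point by at most $c$ preserves both the pattern and exactness;*

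*4) $2^{-2^{CN}}\le\lambda(T)\le2^{-2^{cN}}$.*

*Proof.* Call the sample points of Theorem 4.1 *pins*, and first consider their positions at $\varepsilon=0$. They are distinct, because their last $d-1$ coordinates are generic. We replace each node by a chain of neighborhoods running along a system of curves.

*Curves.* For each pin, declare one node of its link the *owner* and the other one or two *visitors*. Give the owner a short segment parallel to $e_1$ and centered at the pin. Give the visitors short segments ending at the pin, one from each of the directions $\pm e_2$. Call these segments *stubs*.

Give every node a short axis-parallel base segment. Join an end of each of its stubs, away from the pin, to the base segment by an axis-parallel path. These paths meet the base segment perpendicularly at distinct interior points.

Modulo translation by $e_1$, only finitely many stubs, base segments and paths must be chosen, independently of $n$. Since $d\ge3$, general position allows us to avoid all intersections other than the prescribed ones, even modulo $e_1$. Subdivide all segments at pins and junctions.

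By Dirichlet's approximation theorem, there are arbitrarily large integers $M$ for which $M$ times every vertex coordinate is as close to an integer as we wish. Scale by such an $M$ and round the vertices. We obtain a figure made of lattice segments longer than $10k$, in which disjoint segments are more than $10k$ apart. In any ball of radius $2k$, the figure is contained in two perpendicular lattice lines.

*The sample.* Let $\Lambda_v$ consist of the lattice points on the curves of node $v$, with the following change on each visitor's stub. Delete from $\Lambda_v$ the points at distance less than $k-1$ from the pin. Move the last remaining point, the *tip*, to distance $k-5/4$ from the pin. The pin itself stays in the owner's set. Each $\Lambda_v$ is connected by steps between consecutive points. The sample is the union of the $\Lambda_v$, and $n\le N\le Cn$.

We need two facts about its nearest neighbors.

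(a) *The section of a tip of $\Lambda_v$ consists of its pin and $k-1$ points of $\Lambda_v$. The section of any other point of $\Lambda_v$ lies in $\Lambda_v$.*

A tip has $k-1$ points of $\Lambda_v$ within distance $k-7/4$. The pin is at distance $k-5/4$, and all other points are strictly farther. A point of an owner's stub within $2k$ of the pin has $k$ points of its own set within $k/2$, and no foreign point nearer than $k-5/4$. Every remaining point has $k$ points of its own set within $k-1$, and no foreign point nearer than $k$.

(b) *The sections of consecutive points of $\Lambda_v$ share at least $d+1$ points.*

A ball of radius $d+5/4$ about a sample point contains at most $2(2d+3)\le k$ sample points. So each section contains all points within $d+1$ steps of its center. The two sections therefore share all points within $d$ steps of the first center.

Now return each pin to $M$ times its unrounded position. Give the other points tiny generic displacements that depend only on their classes modulo $Me_1$. For a sufficiently good Dirichlet approximation, (a) and (b) persist. A ball of radius $2k$ contains at most one pin. So the displacements remove all ties among neighbors and put each section in general position. There are finitely many local configurations, so all these properties hold with margins independent of $n$.

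Finally, fix $\varepsilon>0$ so small that the properties survive moving the pins to $M$ times their positions in Theorem 4.1. This proves 1), 2), and the stability of the pattern.

*Exactness.* Perturb each point by at most a small $c$, and take a compatible family. By (b) and general position, all sections centered in $\Lambda_v$ carry the same function $f_v$. By (a), the functions of the owner and the visitors agree at each pin. Thus $(f_v)$ is compatible with the perturbed pins for the pattern of $\mathcal G_n$. If $c$ is small, the perturbed pins still have $\omega>0$, so Theorem 3.1 shows that the family is constant. This proves 3).

*The gap.* On the pins, let $y$ be the vector from the proof of Theorem 4.1. On the rest of $\Lambda_v$, use the function attached to $v$ in that proof, evaluated at $\tau/M$. For $v^*$, use the function from the middle block.

By (a), $y$ is affine on all sections except boundedly many centered in $\Lambda_{v^*}$. On those, the error is $O(\varepsilon_n)$. The distance from $y$ to the affine vectors is at least $c$, since this is already true on the pins. Hence $\lambda\le C(2\varepsilon)^{2^{n+1}}\le2^{-2^{cN}}$ for large $n$. The lower bound follows from 3) and Theorem 4.2, with $s=N$. ∎

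## 6. CONCLUDING REMARKS

For two sections, one number measures both how robustly the null space is correct and how well it is separated from the rest of the spectrum. For many sections these two properties can be doubly exponentially far apart. In Theorem 5.1, recovery in exact arithmetic survives moving every point by a fixed fraction of the spacing. Yet a perturbation of $\Phi$ of norm at most $2^{-2^{cN}}$ creates a spurious null vector. Better general bounds on the gap must therefore use information beyond $\delta$, $\omega$ and the sizes and shapes of the sections.

Our samples are finely tuned, and the results concern the worst case with exact local coordinates. They make no claim about random samples. We leave open 1) whether Theorem 5.1 holds for $d=2$, where the curves cannot be routed past one another; and 2) the base of the exponential in Corollary 4.1.
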